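\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\def\bproof{\noindent {\em Proof.} \hspace{1mm}}
\def\eproof{\hfill \ensuremath{\Box}\par\medskip}
\newcommand{\stat}[1]{\par\medskip\noindent{\bf #1.}\ }
\newcommand{\Mx}{\mathcal{M}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Minimal time control of fed-batch processes with at most $k$ singular arcs:\\
the exact worst case for a small inoculum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimal time problem for a fed-batch reactor whose growth function has several maxima, when the inoculum is small ($X_0+S_0<S_{in}$) and the pump can hold any substrate concentration. For every such reactor and every $k$, we determine the worst-case factor $\rho_k$, over all growth functions, that is lost by following at most $k$ singular arcs. It is the value of an explicit scalar quantization problem. When the inoculum tends to zero, so that the logarithmic growth $L$ of the biomass tends to infinity, one has $\rho_k\sim\big(L/((k-1)!\,\ln L)\big)^{1/k}$ for fixed $k$, and the number of arcs needed to guarantee a factor $(e^h-1)/h$ is equivalent to $(\ln L)/h$. For a fixed inoculum, $k^2(\rho_k-1)$ has an explicit positive limit.
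\end{abstract}

\noindent{\bf Keywords.} Fed-batch reactors, minimal time, singular arcs, lower bounds.

\section{Introduction}

A common way to run a fed-batch bioreactor is to hold the substrate at the concentration where growth is fastest until the tank is full. This is time optimal when the growth function has a single maximum \cite{Moreno}. Parallel metabolic pathways can produce several maxima, each of which carries a singular arc. Rapaport and Dochain \cite{RD} asked whether one should ever move from one arc to another. From numerical evidence, they conjectured for two maxima that a single arc is enough.

Here we measure how far any such description can be pushed. We allow $k$ singular arcs and ask how much time may still be lost. We assume that the initial biomass and substrate concentrations satisfy $X_0+S_0<S_{in}$, where $S_{in}$ is the input concentration, and that the pump can hold any concentration. For every reactor and every $k$, we prove that the supremum over growth functions of the ratio to the minimal time is exactly the number $\rho_k$ defined in (\ref{rho}) below. The lower bound applies to every control with $k$ feeding phases. It is already approached by sums of Haldane functions, if the initial and target concentrations may be taken small.

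Let $e^L$ be the factor by which the total biomass is multiplied when the tank is filled at constant concentration $S_0$. We obtain three laws:
\begin{itemize}
\item[-] if $X_0\to0$ and $k$ is fixed, then $\displaystyle\rho_k\sim\left(\frac{L}{(k-1)!\,\ln L}\right)^{1/k}$;
\item[-] if $X_0\to0$ and $k\sim(\ln L)/h$ with $h>0$, then $\rho_k\to(e^h-1)/h$;
\item[-] if $X_0$ is fixed and $k\to\infty$, then $\rho_k-1\sim C/k^2$ with an explicit $C>0$.
\end{itemize}
Thus no fixed number of singular arcs stays within a constant factor of the minimal time, whereas a number of order $\ln\ln(1/X_0)$ does.

Section \ref{s-model} gives the model and recalls earlier work. Section \ref{s-traj} reduces arbitrary trajectories to ordered sequences of set-points. The upper bound is proved in Section \ref{s-round}, and the matching examples are built in Section \ref{s-ex}. Section \ref{s-asym} derives the three laws, and Section \ref{s-concl} concludes.

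\section{The model}
\label{s-model}

With unit yield, the substrate concentration $S$, the biomass concentration $X$ and the volume $V\le V_{max}$ obey
\begin{equation}
\dot S=-\mu(S)X+\frac QV(S_{in}-S),\qquad \dot X=\mu(S)X-\frac QVX,\qquad \dot V=Q,
\end{equation}
where the flow rate $Q(t)\in[0,Q_{max}]$ is measurable. The data satisfy $0<S_{ref}<S_0<S_{in}$, $0<V_0<V_{max}$ and $X_0>0$. We denote by $T^\star$ the minimal time from $(S_0,X_0,V_0)$ to the target $\{S\le S_{ref},\ V=V_{max}\}$. The quantity $V(X+S-S_{in})$ keeps its initial value $M_0$, so that
\begin{equation}
X=X(S,V)=M_0/V+S_{in}-S .
\end{equation}

\stat{Assumption 1} $M_0<0$, that is, $X_0+S_0<S_{in}$.

\stat{Assumption 2} The function $\mu$ is smooth, $\mu(0)=0$, and $\mu>0$ on $(0,S_{in}]$. The set $\Mx$ of its local maximizers on $[0,S_{in}]$ is finite and contained in $(S_{ref},S_{in})$.

\stat{Assumption 3} $Q_{max}>\mu(S)\big(M_0/(S_{in}-S)+V_{max}\big)$ for all $S\in(0,S_{in})$.

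\medskip
In \cite{RD} the last inequality is required only between the extreme points of $\Mx$, and the typical growth function is a sum of Haldane functions $\bar\mu_iS/(K_i+S+S^2/L_i)$.

For a {\em set-point} $c\in[S_{ref},S_{in})$, consider the feedback
\begin{equation}
Q_c(S,V)=\left|\begin{array}{ll}
0&\mbox{if } S>c,\\
\mu(c)\big(M_0/(S_{in}-c)+V\big)&\mbox{if } S=c,\\
Q_{max}&\mbox{if } S<c.
\end{array}\right.
\end{equation}
It drives $S$ towards $c$ and holds it there. The following results are known.
\begin{enumerate}
\item If $\Mx=\{\bar S\}$, it is optimal to apply $Q_{\bar S}$ until the tank is full. Moreno \cite{Moreno} proved this with the clock form of Miele \cite{Miele}. Impulse controls are treated in \cite{GRR}, and saturation of the pump in \cite{BMM,BC}.
\item With several maxima, optimal singular arcs lie on the lines $S=\bar S$, $\bar S\in\Mx$ \cite{RD}.
\item With two maxima and impulse controls, Bayen, Gajardo and Mairet \cite{BGM} give explicit regions of initial conditions where one of the two single-arc strategies is optimal.
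\end{enumerate}
These works aim at the optimal synthesis. Our question concerns the loss incurred by simple strategies, which we now define.

A {\em schedule} consists of set-points $c_1,\dots,c_m$ and volumes $V_0=v_0\le v_1\le\dots\le v_m=V_{max}$. It applies $Q_{c_j}$ while $v_{j-1}\le V<v_j$, and $Q=0$ once the tank is full. It reaches the target at $(S_{ref},V_{max})$. Let $T_k$ be the infimum of the times of schedules with at most $k$ set-points, all in $\Mx$. The conjecture of \cite{RD} says that $T_1=T^\star$ when $\Mx$ has two elements.

More generally, a control has {\em at most $k$ feeding phases} if $Q=0$ outside $k$ time intervals on each of which $S$ is non-decreasing. This covers schedules with $k$ arbitrary set-points, as well as on-off controls with $k$ pulses. Let $\widetilde T_k$ be the infimum of the times of such controls. Then $T^\star\le\widetilde T_k\le T_k$.

The worst case will depend on the data through two numbers only:
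\begin{equation}
L=\ln\left(1+\frac{(V_{max}-V_0)(S_{in}-S_0)}{V_0X_0}\right),\qquad \eta=\frac{X_0}{S_{in}-S_0-X_0}.
\end{equation}
For $x,\lambda\in[0,L]$, put
\begin{equation}
\psi(x)=1+x+\eta e^x,\qquad K(x,\lambda)=\frac{\lambda+e^{x-\lambda}+\eta e^x}{\psi(x)} .
\end{equation}
The function $K(x,\cdot)$ is convex, with minimum $1$ at $\lambda=x$. A {\em $k$-grid} is a set $J\subset[0,L]$ made of $0$, $L$ and at most $k-1$ other points. We define
\begin{equation}\label{rho}
\rho_k=\sup_p D_k(p),\qquad D_k(p)=\min_{J\ k\text{-grid}}\ \int\min_{\lambda\in J}K(x,\lambda)\,dp(x),
\end{equation}
where $p$ ranges over the probability measures on $[0,L]$. Since $K$ is uniformly continuous, measures with finite support in $(0,L)$ give the same supremum. We shall prove that $\sup_\mu T_k/T^\star=\sup_\mu\widetilde T_k/T^\star=\rho_k$.

\section{Study of the trajectories}
\label{s-traj}

Assumptions 1--3 are in force in this section and the next. We set
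\[
f=\frac1\mu,\qquad \ell(S,V)=\ln\frac{M_0+V(S_{in}-S)}{V_0X_0},\qquad \bar L=\ell(S_{ref},V_{max}).
\]
Along a trajectory $\dot\ell=\mu(S)>0$. We can therefore use $\ell$ as a parameter, and the duration of an arc is $\int f(S)\,d\ell$. On a {\em batch arc} ($Q=0$) at volume $v$, one has $d\ell=-dS/X(S,v)$. By Assumption 1, $X$ increases with $V$.

\stat{Lemma 1} Let $g\ge0$ be continuous on $(0,S_{in})$ and let $\Gamma$ be an arc of a trajectory.
\begin{itemize}
\item[(a)] Let $s'\le s$. If $V\le v$ along $\Gamma$, and $S$ goes from a value $\ge s$ to a value $\le s'$, then
\[
\int_\Gamma g(S)\,d\ell\ \ge\ \int_{s'}^{s}\frac{g(\sigma)}{X(\sigma,v)}\,d\sigma .
\]
\item[(b)] Suppose $\Gamma$ joins $(S_0,V_0)$ to $(c,v)$, with $c\ge S_0$. Then the arc $\Gamma^+$ issued from $(S_0,V_0)$ with $Q=Q_{max}$ and stopped at $S=c$ ends with $V\le v$, and $\int_\Gamma g(S)\,d\ell\ge\int_{\Gamma^+}g(S)\,d\ell$.
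\end{itemize}

\bproof
Suppose that $S$ sweeps an interval and that, inside it, its speed in the direction of the sweep is at most a continuous function $\omega(S)>0$. The chain rule then shows that $\int g(S)\,d\ell$ is at least the integral of $g/\omega$ over the interval. This gives (a), because $-dS/d\ell\le X(S,V)\le X(S,v)$.

For (b), write $b=V_0X_0e^\ell$. Every trajectory satisfies
\[
\frac{dS}{d\ell}\le\gamma(S,\ell):=(S_{in}-S)\left(\frac{Q_{max}f(S)(S_{in}-S)-M_0}{b-M_0}-1\right),
\]
with equality for $Q=Q_{max}$. By comparison, the full-flow solution first reaches each $s\in[S_0,c]$ at a parameter $\ell^+(s)$ which is not larger than that of any visit of $\Gamma$ to $s$. Taking $s=c$ gives the bound on the volume. Assumption 3 then gives $\gamma>0$ on $\Gamma^+$. Since $\gamma$ decreases with $\ell$, we conclude with $\omega(s)=\gamma(s,\ell^+(s))$.
\eproof

We call a schedule {\em ordered} if
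\[
c_1\ge S_0>c_2>\dots>c_m,\qquad f(c_1)>\dots>f(c_m),
\]
if $f\ge f(c_j)$ between $S_0$ and $c_j$ for each $j$, and if the concentration $c_1$ is reached with $V\le v_1$.

\stat{Proposition 1} The time $T^\star$ is the infimum of the times of ordered schedules.

\medskip
\bproof
Take a trajectory that reaches the target at time $T$, and restrict it to $\ell\in[0,\bar L]$. With $F(\ell)=f(S(\ell))$, we have $T\ge\int_0^{\bar L}F$. Moreover $S(\bar L)\le S_{ref}$, because $V\le V_{max}$.

Fix $\epsilon>0$. Let $\theta_i$ be the first parameter at which $F=F(0)-i\epsilon$. It exists for finitely many indices $i=0,\dots,N$. Put $\theta_{N+1}=\bar L$ and $\sigma_i=S(\theta_i)$ for $i\le N$. Then
\begin{equation}\label{record}
F>f(\sigma_i)\ \mbox{ on }[0,\theta_i),\qquad F\ge f(\sigma_i)-\epsilon\ \mbox{ on }[\theta_i,\theta_{i+1}].
\end{equation}
Hence $f\ge f(\sigma_i)$ between $S_0$ and $\sigma_i$. Since $\mu$ increases on $[0,S_{ref}]$, this forces $\sigma_i\ge S_{ref}$. Let $i_0$ be the last index with $\sigma_{i_0}\ge S_0$. For $i>i_0$, the level $\sigma_i$ is below $S_0$ and has not been visited before $\theta_i$. Therefore $\sigma_i<\sigma_{i-1}$.

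Let $P_i=(\sigma_i,V(\theta_i))$ for $i\le N$, and $P_{N+1}=(S_{ref},V_{max})$. Consider the schedule that uses the set-point $\sigma_i$ up to the volume of $P_{i+1}$, for $i=i_0,\dots,N$. By Lemma 1(b) with $g=(f-f(\sigma_{i_0}))_+$, it is ordered and reaches $P_{i_0}$ in time at most $\int_0^{\theta_{i_0}}F$.

It then goes from $P_i$ to $P_{i+1}$ by holding $S=\sigma_i$ and following a batch arc. Meanwhile $\ell$ increases by $\theta_{i+1}-\theta_i$. By Lemma 1(a) with $g=(f-f(\sigma_i))_+$ and by (\ref{record}), this takes at most
\[
\int_{\theta_i}^{\theta_{i+1}}\Big(f(\sigma_i)+(F-f(\sigma_i))_+\Big)\,d\ell\le\int_{\theta_i}^{\theta_{i+1}}(F+\epsilon)\,d\ell .
\]
The total time is at most $T+\epsilon\bar L$.
\eproof

The clock form argument of \cite{Miele,Moreno} moves the set-points onto the singular arcs.

\stat{Proposition 2} The time of a schedule with at most $k$ set-points, arranged in non-increasing order, is at least $T_k$.

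\medskip
\bproof
On the region $X>0$, put $G(S,V)=\int_{S_{ref}}^S\ell(s,V)f'(s)\,ds$. Integration by parts gives the time of a schedule as
\[
\int f(S)\,d\ell=f(S_{ref})\bar L+G(S_0,V_0)+\int\partial_VG(S,V)\,dV .
\]
Let $S^+(V)$ be the concentration along the full-flow trajectory from $(S_0,V_0)$, an increasing function. Since the set-points are non-increasing, $S=\min(S^+(V),c_j)$ for $v_{j-1}<V<v_j$. Furthermore, $\partial_S\partial_VG=f'\,\partial_V\ell$ has the sign of $-\mu'$. The time therefore does not increase when a group of equal set-points is moved in a direction where $\mu$ does not decrease, as long as the order is kept.

By Assumption 2, from any value outside $\Mx$ such a direction leads to a point of $\Mx$. We move the group until it meets $\Mx$ or another set-point. Each step lowers the number of distinct set-points outside $\Mx$.
\eproof

\section{A rounding procedure}
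\label{s-round}

We now reduce the number of set-points by rounding the volumes of an ordered schedule. We represent a volume $v\in[V_0,V_{max}]$ by its {\em date} $\lambda=\ell(S_0,v)\in[0,L]$. A direct computation gives, for $s\le S_0$,
\begin{equation}\label{concave}
\frac1{X(s,v)}=\frac{z}{\eta(S_{in}-S_0)+(S_0-s)z},\qquad z=\eta+e^{-\lambda}.
\end{equation}
The right-hand side is concave and increasing in $z\ge0$, and vanishes at $z=0$. It is linear when $s=S_0$. This is why the worst growth functions have all their valleys close to $S_0$.

\stat{Proposition 3} Under Assumptions 1--3, $T_k\le\rho_kT^\star$ for every $k\ge1$.

\medskip
\bproof
Take an ordered schedule, with time $\bar T$ and set-points $c_1,\dots,c_m$. By Propositions 1 and 2, it suffices to find a schedule that uses at most $k$ of these set-points, in the same order, with time at most $\rho_k\bar T$. We may assume $m\ge2$.

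For a non-decreasing vector $\lambda\in[0,L]^{m-1}$, let $T(\lambda)$ be the time of the schedule with the same set-points and with volumes $v_j$ of dates $\lambda_j$. Let $\bar\lambda$ be the vector of the given schedule.

\smallskip
{\em Step 1: decomposition of the time.} Put $w_j=f(c_j)-f(c_{j+1})>0$ and $g_j(s)=f(\min(s,c_j))-f(c_{j+1})$. Then $g_j\ge0$ on $[c_{j+1},S_0]$. We claim that
\begin{equation}\label{decomp}
T(\lambda)=C+E(\lambda_1)+\sum_{j=1}^{m-1}\left(w_j\lambda_j+\int_{c_{j+1}}^{S_0}\frac{g_j(s)}{X(s,v_j)}\,ds\right),
\end{equation}
where
\[
C=f(c_m)\,\ell(c_m,V_{max})+\int_{S_{ref}}^{c_m}\frac{f(s)\,ds}{X(s,V_{max})}\ge0,\qquad
E(\lambda_1)=\int_0^{\lambda_1}\big(f(S)-f(c_1)\big)\,d\ell\ge0 .
\]
Indeed, the trajectory descends from $c_j'=\min(c_j,S_0)$ to $c_{j+1}$ on a batch arc at volume $v_j$. Let $\chi_j$ equal $w_j$ before this descent, $f(S)-f(c_{j+1})$ during it, and $0$ afterwards. Up to the point $(c_m,V_{max})$ we have $f(S)=f(c_m)+\sum_j\chi_j$, with the additional term $f(S)-f(c_1)$ while $\ell<\lambda_1$. Integrating, and using $\ell(c_j',v_j)=\lambda_j+\int_{c_j'}^{S_0}ds/X(s,v_j)$, gives (\ref{decomp}).

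We have $E(0)=0$. For $\lambda_1\ge\bar\lambda_1$ the level $c_1$ is reached. Then $E$ is the sum of a fixed contribution from the full-flow arc and of $\int_{S_0}^{c_1}(f(s)-f(c_1))\,ds/X(s,v_1)$, which does not increase with $v_1$. Thus $E(\lambda_1)\le E(\bar\lambda_1)$ whenever $\lambda_1\notin(0,\bar\lambda_1)$.

By (\ref{concave}), the $j$-th integral in (\ref{decomp}) is a concave function of $z=\eta+e^{-\lambda_j}$. It lies below its tangent $\alpha_j+\beta_jz$ at $\lambda_j=\bar\lambda_j$, and $\alpha_j,\beta_j\ge0$. Hence there is $C'\ge0$ such that, for $\lambda_1\notin(0,\bar\lambda_1)$,
\begin{equation}\label{major}
T(\lambda)\le C'+\Phi(\lambda),\qquad \Phi(\lambda)=\sum_j\Big(w_j\lambda_j+\beta_j(\eta+e^{-\lambda_j})\Big),
\end{equation}
with equality at $\bar\lambda$.

\smallskip
{\em Step 2: grouping.} Let $\xi$ minimize $\Phi$ over the non-decreasing vectors with entries in $[\bar\lambda_1,L]$. As in isotonic regression \cite{BBBB}, split the indices into maximal blocks $A$ on which $\xi$ has a constant value $\xi_A$. Put
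\[
W_A=\sum_{j\in A}w_j,\qquad B_A=\sum_{j\in A}\beta_j,\qquad \phi_A(t)=W_At+B_A(\eta+e^{-t}).
\]
Let $t_A$ be the unique minimizer of the convex function $\phi_A$ on $[0,L]$.

A block can be shifted to the left if $\xi_A>\bar\lambda_1$, and to the right if $\xi_A<L$. By minimality, $t_A=\xi_A$, except possibly for the first block, where $t_A<\xi_A=\bar\lambda_1$ may occur. In particular $t_A$, and hence $B_A/W_A$, increases strictly from one block to the next.

\smallskip
{\em Step 3: rounding.} If $0<t_A<L$, then $B_A=W_Ae^{t_A}$, so that $\phi_A(t)=\phi_A(t_A)K(t_A,t)$. Otherwise $t_A$ belongs to every grid. Apply (\ref{rho}) to the interior points $t_A$, with masses proportional to $\phi_A(t_A)$. We obtain a $k$-grid $J$ with
\begin{equation}\label{grid}
\sum_A\phi_A(u_A)\le\rho_k\sum_A\phi_A(t_A),
\end{equation}
where $u_A$ minimizes $\phi_A$ on $J$. Since $B_A/W_A$ increases strictly, $u_A$ is non-decreasing.

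Set $\lambda_A=\bar\lambda_1$ if $0<u_A<\bar\lambda_1$, and $\lambda_A=u_A$ otherwise. Then
\begin{equation}\label{excess}
\phi_A(\lambda_A)-\phi_A(\xi_A)\le\phi_A(u_A)-\phi_A(t_A).
\end{equation}
This is clear if $\lambda_A=u_A$. If $u_A$ has been raised and $\xi_A=\bar\lambda_1$, the left-hand side is zero. If it has been raised and $\xi_A>\bar\lambda_1$, then $t_A=\xi_A$ and $\phi_A$ decreases on $[0,t_A]$.

Let $\lambda_j=\lambda_A$ for $j\in A$. Summing (\ref{excess}) and using (\ref{grid}), we get
\[
\Phi(\lambda)\le\Phi(\xi)+(\rho_k-1)\sum_A\phi_A(t_A)\le\rho_k\Phi(\xi)\le\rho_k\Phi(\bar\lambda).
\]
By (\ref{major}), $T(\lambda)\le\rho_k\bar T$. The vector $\lambda$ takes at most $k-1$ values in $(0,L)$, so at most $k$ of the intervals $[v_{j-1},v_j)$ are non-empty.
\eproof

\section{Worst-case growth functions}
\label{s-ex}

The examples have peaks that rise as $S$ decreases, separated by thin and deep valleys. Crossing a valley early is slow because there is little biomass. Crossing it late postpones the use of a higher peak.

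\stat{Proposition 4} Let the data satisfy Assumption 1, and let $k\ge1$ and $\rho<\rho_k$. There is a function $\mu$ satisfying Assumptions 2 and 3 for which $\widetilde T_k\ge\rho T^\star$. If $S_0$ and $S_{ref}$ may be chosen, while $S_{in}-S_0$ and the other data stay fixed, then $\mu$ can be taken to be a sum of Haldane functions.

\medskip
\bproof
{\em Step 1: construction.} Choose $p$ with masses $p_j>0$ at points $0<x_1<\dots<x_n<L$, such that $D_k(p)>\rho$. Fix $\epsilon>0$ and put
\[
w_j=\frac{p_j}{\psi(x_j)},\qquad f_j=\epsilon+\sum_{i=j}^nw_i,\qquad f_{n+1}=\epsilon,\qquad m_j=\eta(S_{in}-S_0)w_je^{x_j}.
\]
By (\ref{concave}), a volume $v$ of date $\lambda$ satisfies
\begin{equation}\label{item}
w_j\lambda+\frac{m_j}{X(S_0,v)}=p_jK(x_j,\lambda).
\end{equation}
For small $s_1>0$, define
\[
s_{j+1}=s_j\exp\left(-\frac{6m_j}{f_js_j}\right),\qquad
\nu_j(s)=\frac{3s/f_j}{s_j+s+s^2/s_j},\qquad \nu=\sum_{j=1}^{n+1}\nu_j,\qquad d_j=\sqrt{s_{j+1}} .
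\]
Below, $o(1)$ refers to $s_1\to0$ with $p$ and $\epsilon$ fixed. Both $s_{j+1}/d_j$ and $d_j/s_j$ tend to $0$. We claim that:
\begin{itemize}
\item[(i)] $\nu(s_j)\ge1/f_j$ for $j\le n+1$, and $\nu\le1/f_j+o(1)$ on $[d_j,\infty)$ for $j\le n$;
\item[(ii)] the integrals of $1/\nu$ over $[d_j,s_j]$ and over $[s_{j+1},s_j]$ both tend to $m_j$;
\item[(iii)] for small $s_1$, $\nu$ has exactly $n+1$ local maxima, all in $(s_{n+1},s_1)$.
\end{itemize}

The function $\nu_i$ has its maximum $1/f_i$ at $s_i$. It lies between $\min(s/s_i,s_i/s)/f_i$ and three times this quantity. So at each $s$ all terms of $\nu$ but one are uniformly $o(1)$, and on $[d_j,\infty)$ all terms with $i>j$ are $o(1)$. As $f_i$ decreases with $i$, this proves (i).

On $[d_j,s_j]$, the ratio $\nu_i/\nu_j$ is $O(s_j/s_{j-1})$ for $i<j$, and $O(s_js_{j+1}/d_j^2)=O(s_j)$ for $i>j$. Thus $\nu=(1+o(1))\nu_j$ there. Let $e_j=\sqrt{s_js_{j+1}}$. Since $1/\nu_j=\frac{f_j}3(1+s/s_j+s_j/s)$, the integrals of $1/\nu_j$ over $[d_j,s_j]$ and $[e_j,s_j]$ both tend to $m_j$. The integral of $1/\nu_{j+1}$ over $[s_{j+1},e_j]$ is at most $f_{j+1}s_j$. This proves (ii).

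In the variable $t=\ln s$, each $\nu_j$ is a multiple of $1/(1+2\cosh(t-\ln s_j))$, which is strictly convex for $|t-\ln s_j|\ge2$. So $\nu$ has no local maximum outside the windows $|t-\ln s_j|\le2$. On the $j$-th window, $\nu-\nu_j$ tends to $0$ in $C^2$, and the only critical point of $\nu_j$ is a non-degenerate maximum. Finally, $\nu'>0$ on $[0,s_{n+1}]$ and $\nu'<0$ on $[s_1,\infty)$. This proves (iii).

Put $S_*=S_0-s_1$, which exceeds $S_{ref}$ for small $s_1$. Set $\mu(S)=\nu(S-S_*)$ for $S\ge S_*+s_{n+1}$. Extend $\mu$ smoothly to the left with $\mu'>0$, $\mu(0)=0$ and $\mu(S_{ref})\ge1/(2\epsilon)$. For the second assertion, take instead $S_0=s_1$, $S_{ref}=s_{n+1}$, $S_*=0$ and $\mu=\nu$. This leaves $L$ and $\eta$ unchanged, and gives $\bar L=L+o(1)$.

In both cases Assumption 2 holds. Assumption 3 is obtained by multiplying $\mu$ by a small constant. The two estimates below do not involve $Q_{max}$ and are multiplied by a common factor, so we ignore this constant.

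\smallskip
{\em Step 2: a fast schedule.} Use the set-points $S_*+s_1,\dots,S_*+s_{n+1}$, with volumes $v_j$ of dates $x_j$. Put $x_0=0$ and $x_{n+1}=L$. By (i), the arcs at constant concentration last at most
\[
\sum_{j=1}^{n+1}f_j(x_j-x_{j-1})+o(1)=\sum_{j=1}^nw_jx_j+\epsilon L+o(1).
\]
By (ii), the $j$-th batch arc lasts $m_j/X(S_0,v_j)+o(1)$. The final one lasts at most $2\epsilon(\bar L-L)$. From (\ref{item}) and $K(x_j,x_j)=1$, we obtain
\[
T^\star\le1+2\epsilon\bar L+o(1).
\]

{\em Step 3: controls with $k$ feeding phases.} Take such a control that reaches the target. Let $t_j$ be the first time at which $S=S_*+d_j$, and let $\lambda_j$ be the date of $V(t_j)$. Put $t_0=\lambda_0=0$.

Since $S>S(t_j)$ before $t_j$, the time $t_j$ cannot belong to $(t,t']$ for a feeding phase $[t,t']$. Outside these intervals, $V$ takes the values $V_0$, $V_{max}$ and at most $k-1$ others. Hence all the $\lambda_j$ lie in one $k$-grid.

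At time $t_j$ we have $\ell=\lambda_j+o(1)$. On $[t_{j-1},t_j]$, property (i) gives $f(S)\ge f_j+(f(S)-f_j)_+-o(1)$. During this interval $S$ crosses $[S_*+d_j,S_*+s_j]$ downwards, with $V\le V(t_j)$. Lemma 1(a), whose proof uses only $Q\ge0$ and $M_0<0$, and property (ii) give
\[
t_j-t_{j-1}\ge f_j(\lambda_j-\lambda_{j-1})+\frac{m_j}{X(S_0,V(t_j))}-o(1),
\]
uniformly in the control. Summing and using (\ref{item}), we find $t_n\ge\sum_jp_jK(x_j,\lambda_j)-o(1)$. Therefore $\widetilde T_k\ge D_k(p)-o(1)$. It remains to take $\epsilon$ small, and then $s_1$ small.
\eproof

Propositions 3 and 4 together give the main result.

\stat{Theorem} For all data satisfying Assumption 1 and all $k\ge1$,
\[
\sup_\mu\frac{T_k}{T^\star}=\sup_\mu\frac{\widetilde T_k}{T^\star}=\rho_k,
\]
where $\mu$ ranges over the functions satisfying Assumptions 2 and 3. In particular, the worst case depends neither on $S_{ref}$ nor on $Q_{max}$.

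\stat{Example} For $k=1$ the only grid is $\{0,L\}$. As $x$ grows, $K(x,0)$ increases and $K(x,L)$ decreases. They are equal at $e^x=\Lambda:=L/(1-e^{-L})$. Hence
\[
\rho_1=\frac{(1+\eta)\Lambda}{1+\ln\Lambda+\eta\Lambda}>1 .
\]
The extremal measure has one atom, so by (iii) this value is approached with exactly two maxima. For $V_{max}=2V_0$ and $X_0=(S_{in}-S_0)/255$, the biomass doubles eight times during filling and $\rho_1\approx2.04$. Both feedbacks proposed in \cite{RD} can then take twice the minimal time. The simulations of \cite{RD} have $M_0>0$ and are not affected.

\section{Asymptotic behavior}
\label{s-asym}

For large $x$, rounding $x$ down by much is prohibitive, and rounding it up to $\lambda$ costs about $\lambda/x$. This leads to the game of rounding upwards with a bounded number of random levels. Randomly shifted levels are classical in online bidding (see \cite{CKNY}). The game on a bounded range is solved in \cite{Round} through the integral equation (\ref{renewal}), whose solution is identified there with the waiting time tail of an M/D/1 queue. Lemma 2 and the random grid in Proposition 5 are versions of that solution. We claim no novelty for them, and prove them in the form we need.

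Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Let $N(s)$ be the least $n\ge0$ with $U_1+\dots+U_n>s$. For $R>1$, put $u_R(s)=\Ex\,R^{-N(s)}$. Conditioning on $U_1$ gives
\begin{equation}\label{renewal}
u_R(s)=1\quad(s<0),\qquad R\,u_R(s)=\int_{s-1}^su_R\quad(s\ge0).
\end{equation}
The function $u_R$ is non-increasing, it is continuous on $[0,\infty)$, and $u_R(0)=1/R$. Moreover,
\begin{equation}\label{simplex}
N(k-1)\ge k,\quad\mbox{with equality with probability }1/k! .
\end{equation}
As $u_R(k-1)$ decreases with $R$, there is a unique number $r_k(L)>1$ that solves
\begin{equation}\label{root}
L\,u_R(k-1)=\ln R .
\end{equation}

\stat{Lemma 2} Let $R\ge q>1$ and $a=Lu_R(k-1)$. Let $a_j=aq^{j-1}$, $1\le j\le n$, be the terms of this progression below $L$, and put $a_{n+1}=L$. For $I\subset\{1,\dots,n\}$, let $I(j)$ be the least $i\ge j$ in $I\cup\{n+1\}$. There is a probability vector $(p_1,\dots,p_n)$ such that
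\[
\sum_jp_j\frac{a_{I(j)}}{a_j}\ge\frac Rq\qquad\mbox{whenever }|I|\le k-1 .
\]

\bproof
Otherwise, the minimax theorem for finite games provides a random set $I$, with $|I|\le k-1$, such that $\Ex\,a_{I(j)}<Ra_j/q$ for all $j\le n$. Put $\sigma_j=\sum_{i=j}^n\mathbb{P}(i\in I)$ and $\sigma_{n+1}=0$. Let $\varphi=L$ on $[-1,0)$ and $\varphi=a_i$ on $[\sigma_{i+1},\sigma_i)$.

The law of $I(j)$ gives mass at most $\mathbb{P}(i\in I)$ to each $i\in\{j,\dots,n\}$. Under these constraints, the mean of $a_{I(j)}$ is least when the smallest indices are filled first. Hence
\begin{equation}\label{fill}
\frac Rq\,a_j>\int_{\sigma_j-1}^{\sigma_j}\varphi .
\end{equation}
We show by downward induction that $\varphi\ge Lu_R$ on $[-1,\sigma_j)$. This holds for $j=n$, because $a_n\ge L/q\ge L/R$. If it holds for $j$, then (\ref{fill}) and (\ref{renewal}) give $a_j/q>Lu_R(\sigma_j)$. For $j\ge2$ this proves the property for $j-1$. For $j=1$ it gives $a/q>Lu_R(\sigma_1)\ge a$, since $\sigma_1\le k-1$. This is a contradiction.
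\eproof

\stat{Proposition 5} Under Assumption 1, $\rho_k\le r_k(L)$. When $X_0\to0$ with the other data fixed, $\rho_k/r_k(L)\to1$ uniformly in $k\ge1$.

\medskip
\bproof
Write $r=r_k(L)$. With $U$ uniform on $(0,1)$, consider the random $k$-grid
\[
J=\{0,L\}\cup\{Lu_r(i+U)\ |\ 0\le i\le k-2\}.
\]
Note that $K(x,0)\le e^x$, and that $K(x,\lambda)\le\lambda/x$ for $\lambda\ge x>0$. If $x\le\ln r$ or $x\ge L/r$, one of the points $0$ and $L$ gives $K\le r$. Otherwise, by (\ref{root}), $x=Lu_r(s)$ with $0<s<k-1$. The point $s'$ of $U+\mathbb{Z}$ in $[s-1,s)$ is uniformly distributed there. The point $Lu_r(s')$ belongs to $J$, is at least $x$, and has mean $rx$ by (\ref{renewal}). In all cases $\Ex\min_JK(x,\cdot)\le r$. Integrating against $p$ gives $\rho_k\le r$.

Now let $X_0\to0$. Then $L\to\infty$ and $\eta e^L\to(V_{max}-V_0)/V_0$. So $\psi(x)\le x+C_0$ on $[0,L]$, for a constant $C_0$. Fix $q>1$. We show that $\rho_k\ge(1-o(1))\,r/q^3$ uniformly in $k$. Since $\rho_k\ge1$, we may assume $r>q^3$.

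Apply Lemma 2 with $R=r/q$. By (\ref{simplex}) and (\ref{root}),
\begin{equation}\label{alarge}
a\ge q^k\ln r\qquad\mbox{and}\qquad a\ge Lr^{-k}/k! .
\end{equation}
The second inequality gives $\ln L\le\ln a+k\ln r+k\ln k$. By the first one and $\ln r>3\ln q$, the right-hand side is at most $C_qa$, where $C_q$ depends on $q$ only. Thus $a\to\infty$ and $n=O(a)$, uniformly in $k$.

Give $a_j$ the mass $p_j'=p_j/q+(1-1/q)/n$. Let $J$ be an optimal grid for $p'$, and let $\lambda_j$ minimize $K(a_j,\cdot)$ on $J$. Since $p_j'K(a_j,\lambda_j)\le\rho_k\le r$, we have
\[
e^{a_j-\lambda_j}\le\frac{r\,n\,(a_j+C_0)}{1-1/q},\qquad\mbox{hence}\qquad\lambda_j\ge(1-\delta)a_j-\ln r,
\]
where $\delta\to0$ uniformly in $j$ and $k$. By (\ref{alarge}), $\ln r\le a/q$, so no $\lambda_j$ is zero when $L$ is large.

For each point of $J\cap(0,L)$ that occurs among the $\lambda_j$, put in $I$ the largest index at which it occurs. Then $|I|\le k-1$. Moreover $\lambda_j\ge(1-\delta)a_{I(j)}-\ln r$ for all $j$, including those with $\lambda_j=L$. Lemma 2 gives
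\[
\rho_k\ge\sum_jp_j'\frac{\lambda_j}{a_j+C_0}\ge\frac a{a+C_0}\left((1-\delta)\frac r{q^3}-\frac{\ln r}a\right)=(1-o(1))\frac r{q^3}.
\]
As $q>1$ is arbitrary, the result follows.
\eproof

\stat{Corollary} Let $X_0\to0$ with the other data fixed.
\begin{itemize}
\item[(a)] For fixed $k$, $\ \rho_k\sim\big(L/((k-1)!\,\ln L)\big)^{1/k}$.
\item[(b)] If $k\sim(\ln L)/h$ with $h>0$, then $\rho_k\to(e^h-1)/h$. The least $k$ such that $\rho_k\le(e^h-1)/h$ is equivalent to $(\ln L)/h$.
\end{itemize}

\bproof
By Proposition 5, it suffices to study $r=r_k(L)$. For fixed $k$, (\ref{simplex}) gives $r\to\infty$ and $u_r(k-1)=r^{-k}/k!+O(r^{-k-1})$. So $r^k\ln r\sim L/k!$. It follows that $\ln r\sim(\ln L)/k$, which gives (a).

For $h'>0$ and $R=(e^{h'}-1)/h'$, the sequence $R^{-n}e^{h'(U_1+\dots+U_n)}$ is a martingale, bounded up to the time $N(k-1)$. At that time the sum lies in $(k-1,k]$. Optional stopping gives
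\[
e^{-h'k}\le u_R(k-1)\le e^{-h'(k-1)} .
\]
Thus $Lu_R(k-1)$ tends to $\infty$ if $h'<h$, and to $0$ if $h'>h$. By (\ref{root}), $r\to(e^h-1)/h$. The last assertion follows because $\rho_k$ is non-increasing in $k$ and $(e^h-1)/h$ increases strictly with $h$.
\eproof

The last regime follows from the usual high-resolution argument of quantization theory (see \cite{GN}).

\stat{Proposition 6} For fixed data satisfying Assumption 1,
\[
\lim_{k\to\infty}k^2(\rho_k-1)=\frac{\Theta^2}{24},\qquad\Theta=\int_0^L\frac{dx}{\sqrt{1+x+\eta e^x}} .
\]

\bproof
Put $\tau(x)=\int_0^x\psi^{-1/2}$. Uniformly as $x-\lambda\to0$,
\[
K(x,\lambda)-1=\frac{e^{x-\lambda}-1-(x-\lambda)}{\psi(x)}=\Big(\frac12+o(1)\Big)\big(\tau(x)-\tau(\lambda)\big)^2 .
\]
In the coordinate $\tau$, take the $k-1$ interior grid points on a lattice of step $\Theta/(k-1)$ with a uniform random shift. The mean square distance from any point to this grid is at most $\Theta^2/(12(k-1)^2)$. This gives the upper bound.

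For the lower bound, let $p$ be uniform in $\tau$. Since $D_k(p)\to1$, the mesh of an optimal grid tends to $0$. The best grid point for $x$ is one of its two neighbors. The grid cuts $[0,\Theta]$ into at most $k$ intervals, of lengths $l_i$. The mean square distance to the grid is $\sum_il_i^3/(12\Theta)$, which is at least $\Theta^2/(12k^2)$ by convexity.
\eproof

\section{Conclusion}
\label{s-concl}

For $X_0+S_0<S_{in}$ and a pump that can hold any concentration, the worst-case cost of using only $k$ singular arcs is exactly $\rho_k$. Arbitrary set-points, or arbitrary feeding phases along which $S$ does not decrease, do not lower it. As the inoculum tends to zero, this cost is unbounded for each fixed $k$, and order $\ln\ln(1/X_0)$ arcs are necessary and sufficient to keep it bounded.

The extremal growth functions have widely separated scales and are not meant to describe a particular organism. Smaller losses can be expected under bounds on the kinetic constants. The case $M_0\ge0$ and the case of a saturated pump have not been treated here.

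\end{document}
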